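# A Note on a Short Proof of Stein Type Domination for Two Order Restricted Location Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two location parameters, known to satisfy $\theta_1\le\theta_2$, are to be estimated simultaneously under a sum of convex losses. The main theorem of Garg and Misra (2023b) states that, in a bivariate symmetric model, a Stein type truncation never increases the risk of an equivariant estimator. We prove it from one observation: at each sample point, the loss is an even convex function of the error in estimating $\theta_2-\theta_1$. The truncation replaces the estimate of this non-negative difference by its positive part, and the theorem follows. No density, symmetry assumption, derivative or difference quotient is used. We also reprove their results on Kubokawa and Brewster–Zidek type estimators, without differentiating the estimator and without their monotone ratio condition.

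**Keywords:** Convex loss; Equivariant estimator; Positive part; Restricted parameter space.

## 1. Introduction

When two parameters are known to be ordered, an estimate that reverses their order is naturally repaired by averaging its coordinates. Whether such repairs reduce risk is a basic question of order restricted inference. The subject is surveyed in Barlow et al. (1972), Robertson et al. (1988) and van Eeden (2006).

Kumar and Sharma (1988) and Patra and Kumar (2017) treated this question for normal means under squared error. Garg and Misra (2023b, Theorem 2.1.1) treated a general bivariate symmetric density and a general loss, by the method of Stein (1964). They use symmetry to reduce the risk to one coordinate and condition on the difference of the observations. A reflection argument then locates the minimum of the conditional risk, and a final integration gives the result. They also obtain improved estimators by the methods of Brewster and Zidek (1974) and Kubokawa (1994).

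An older line of work does not depend on the model. Katz (1963, Theorem 1) showed that wrongly ordered estimators are improved by mixing their coordinates. Reduction of the loss itself by averaging is also the two-point case of the error reduction property of isotonic regression (Robertson et al. 1988, Section 1.6). We therefore claim no novelty for the fact that the improvement holds at each sample point.

The shortest earlier argument that we know is Lemma 3.1 of Garg and Misra (2023a), a weighted generalization of Katz's theorem. For a wrongly ordered estimate, it writes the change in loss as a multiple of a difference of two chord slopes, orders the four endpoints, and invokes the monotonicity of chord slopes. A separate differentiation argument compares partial repairs with each other. That lemma assumes strict convexity, although its chord argument adapts to all convex losses. Our comparison is with this version, as we have not examined Katz's original proof.

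In this note, we reduce the theorem to the inequality $|\max\{g,0\}-\lambda|\le|g-\lambda|$ for $\lambda\ge0$. The only property of convexity needed is that a convex function on an interval is bounded by its larger endpoint value. This removes all the distributional work in Garg and Misra (2023b). The gain over the chord argument, which is already short, is smaller: the slope inequality and the differentiation are both dispensed with, and one lemma handles full and partial repairs.

The ingredients are classical. Sum and difference coordinates are familiar in this problem under squared error (see Blumenthal and Cohen 1968). The monotonicity in Lemma 2.1.1 is the two-point case of the majorization inequality (Hardy et al. 1934), and it is proved here in one line. Garg and Misra (2023b) also combine evenness with convexity, but for the conditional risk, where evenness has to be derived from the model. If the two terms of the loss are kept together, evenness is automatic.

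Section 2.1 proves the main theorem. Section 2.2, which is not needed for it, treats the Kubokawa and Brewster–Zidek type results. Theorems and corollaries carry the numbers of their counterparts in Garg and Misra (2023b). Section 3 gives an application, and Section 4 concludes.

## 2. Improved estimators under the order restriction

Let $\mathbf X=(X_1,X_2)$ have Lebesgue density $f(x_1-\theta_1,x_2-\theta_2)$, where $\boldsymbol\theta\in\Theta_0=\{(\theta_1,\theta_2)\in\Re^2:\theta_1\le\theta_2\}$. The loss is
$$L(\boldsymbol\theta,\mathbf a)=W(a_1-\theta_1)+W(a_2-\theta_2),\tag{2.1}$$
with $W:\Re\to[0,\infty)$. The risk is $R(\boldsymbol\theta,\boldsymbol\delta)=E_{\boldsymbol\theta}L(\boldsymbol\theta,\boldsymbol\delta(\mathbf X))\in[0,\infty]$. Garg and Misra (2023b) work under the following assumptions.

**Assumption D1.** $f(z_1,z_2)=f(z_2,z_1)=f(-z_1,-z_2)$ for all $(z_1,z_2)$.

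**Assumption D2.** $W$ is even, convex and strictly increasing on $(0,\infty)$, with $W(0)=0$.

They express convexity by asking that $W'$ be increasing almost everywhere. Their proof uses this condition as convexity, and Remark 2.1.2 shows that it must be read in this way.

Write
$$D=X_2-X_1,\qquad \lambda=\theta_2-\theta_1\ge0,\qquad Z_i=X_i-\theta_i,\qquad Z=Z_2-Z_1=D-\lambda .$$
For a Borel function $\psi:\Re\to\Re$, consider the equivariant estimator
$$\boldsymbol\delta_\psi(\mathbf X)=(X_1-\psi(D),\,X_2+\psi(D)).\tag{2.2}$$
The gap between its coordinates, $G_\psi=D+2\psi(D)$, is its estimate of $\lambda$. The choice $\psi\equiv0$ gives the unrestricted best location equivariant estimator (BLEE) $\boldsymbol\delta_0(\mathbf X)=\mathbf X$. Unless qualified, "increasing" and "decreasing" are meant in the weak sense.

### 2.1. Improving an Equivariant Estimator by Truncation

**Lemma 2.1.1.** *Let $W$ be convex, and fix $\boldsymbol\theta$ and the value of $\mathbf X$. Then $L(\boldsymbol\theta,\boldsymbol\delta_\psi(\mathbf X))$ depends on $\psi$ only through $|G_\psi-\lambda|$, and is increasing in this quantity.*

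*Proof.* Put $M=(Z_1+Z_2)/2$ and $r=G_\psi-\lambda=Z+2\psi(D)$. The two errors $Z_1-\psi(D)$ and $Z_2+\psi(D)$ have mean $M$ and difference $r$, so the loss is
$$V(r)=W(M-r/2)+W(M+r/2).$$
The function $V$ is free of $\psi$, even and convex. Hence $|r|\le|s|$ gives $V(r)\le\max\{V(-s),V(s)\}=V(s)$. $\square$

**Theorem 2.1.1.** *Let $W$ be convex and let $\psi^*(t)=\max\{-t/2,\psi(t)\}$. Then*
$$R(\boldsymbol\theta,\boldsymbol\delta_{\psi^*})\le R(\boldsymbol\theta,\boldsymbol\delta_\psi)\qquad\text{for all }\boldsymbol\theta\in\Theta_0 .$$

*Proof.* Since $\lambda\ge0$, the number $G_{\psi^*}=\max\{0,G_\psi\}$ is at least as close to $\lambda$ as $G_\psi$ is. Apply Lemma 2.1.1 and take expectations. $\square$

This is the main theorem of Garg and Misra (2023b) at full strength. It does not require D1, the parts of D2 other than convexity, or their hypothesis $P_{\boldsymbol\theta}(\psi(D)<-D/2)>0$. The same lemma also covers partial repairs and overcorrections.

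**Corollary 2.1.1.** *Let $W$ be convex, and suppose that*
$$\psi(t)\le\psi_1(t)\le\max\{\psi(t),\,-t-\psi(t)\}\qquad\text{for all }t.$$
*Then $R(\boldsymbol\theta,\boldsymbol\delta_{\psi_1})\le R(\boldsymbol\theta,\boldsymbol\delta_\psi)$ for all $\boldsymbol\theta\in\Theta_0$.*

*Proof.* The hypothesis says that $G_\psi\le G_{\psi_1}\le|G_\psi|$. If $G_\psi\ge0$, the two gaps coincide. Otherwise $|G_{\psi_1}-\lambda|\le|G_\psi|+\lambda=|G_\psi-\lambda|$. Apply Lemma 2.1.1 and take expectations. $\square$

The case $\psi\le\psi_1\le\psi^*$ contains Corollary 2.1.1 of Garg and Misra (2023b). The full range includes Katz's mixed estimators, which replace a negative gap $G_\psi$ by $(2\alpha-1)G_\psi$, $0\le\alpha\le1$.

**Remark 2.1.1 (strict improvement).** If $W$ is strictly convex, then $V$ is strictly increasing in $|r|$. The inequality of Theorem 2.1.1 is then strict whenever $R(\boldsymbol\theta,\boldsymbol\delta_\psi)<\infty$ and $P_{\boldsymbol\theta}(\psi(D)<-D/2)>0$.

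Under D1 and D2 alone, strictness can fail at every $\boldsymbol\theta$. Take $W(t)=|t|$, so that $V(r)=\max\{2|M|,|r|\}$. Take $\psi\equiv0$ and $f(z_1,z_2)=2\phi(z_1)\phi(z_2)I(z_1z_2>0)$, where $\phi$ is the standard normal density. Then $P_{\boldsymbol\theta}(D<0)>0$ for every $\boldsymbol\theta$. However, $|Z|<2|M|$ almost surely, so both estimators have loss $2|M|$.

**Remark 2.1.2 (the reading of D2).** The theorem is false if $W$ is only required to have an increasing derivative outside a null set. Let $W(t)=t^2+3I(|t|>1)$, let $(Z_1,Z_2)$ be uniform on $\{1<|M|<2,\ |Z|<1\}$, and let $\psi(t)=-t/2-1$. All the other hypotheses of Garg and Misra (2023b) hold. At $\lambda=0$, the errors of $\boldsymbol\delta_\psi$ are $M\pm1$, and its loss is $2M^2+5$. The loss of $\boldsymbol\delta_{\psi^*}$ is $2M^2+6$.

### 2.2. A Class of Estimators Improving on the BLEE

We now assume D1 and D2. The BLEE has constant risk $2EW(Z_1)$. If this is infinite, the risk inequalities below are trivial, so we suppose that it is finite.

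Let $W'$ be the right derivative of $W$. It is increasing, and it is odd outside a countable set. For $t\le\infty$, define
$$k(c\mid t)=E[W'(Z_1-c)I(Z\le t)]=\int_{-\infty}^{\infty}\int_{-\infty}^{t}W'(s-c)f(s,s+y)\,dy\,ds .$$
Convexity gives $cW'(Z_1-c)\le W(Z_1)$, so $k(c\mid t)$ exists, possibly as an infinite value, for every $c\ne0$. A hypothesis on $k(0\mid t)$ is understood to include its existence. Clearly $k(c\mid t)$ is decreasing in $c$.

By D1, the map $(Z_1,Z_2)\mapsto(-Z_2,-Z_1)$ preserves the joint law and fixes $Z$. Hence
$$(Z_1,Z)\overset{d}{=}(-Z_2,Z),\qquad\text{and so}\qquad R(\boldsymbol\theta,\boldsymbol\delta_\psi)=2EW(Z_1-\psi(Z+\lambda)).\tag{2.3}$$

The next proof follows the integral method of Kubokawa (1994), but integrates over the values of $\psi$ rather than over its argument. It thus avoids the absolute continuity of $\psi$, which the proof in Garg and Misra (2023b) uses implicitly.

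**Theorem 2.2.1.** *Assume D1 and D2. Let $\psi$ be decreasing and non-negative (increasing and non-positive), with $k(\psi(t)\mid t)\ge(\le)\ 0$ for all $t\in\Re$. Then $R(\boldsymbol\theta,\boldsymbol\delta_\psi)\le R(\boldsymbol\theta,\boldsymbol\delta_0)$ for all $\boldsymbol\theta\in\Theta_0$.*

Garg and Misra (2023b) assume that $\psi$ is monotone with $\lim_{t\to\infty}\psi(t)=0$, which implies the sign condition on $\psi$.

*Proof.* In the decreasing case,
$$E\big[W(Z_1)-W(Z_1-\psi(Z+\lambda))\big]=\int_0^\infty E\big[W'(Z_1-c)\,I(\psi(Z+\lambda)>c)\big]\,dc.\tag{2.4}$$
The interchange of integrals is valid because $\int_0^\infty\max\{W'(Z_1-c),0\}\,dc\le W(Z_1)$.

Fix $c>0$. The set $B=\{t:\psi(t+\lambda)>c\}$ is empty or a left half-line. For $t\in B$ we have $c<\psi(t+\lambda)\le\psi(t)$, and therefore
$$k(c\mid t)\ge k(\psi(t)\mid t)\ge0 .$$
Let $t\uparrow\sup B$. Since $Z$ has no atoms, monotone convergence of the positive and negative parts gives $E[W'(Z_1-c)I(Z\in B)]\ge0$. Thus (2.4) is non-negative, and (2.3) gives the result.

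In the increasing case, apply the same argument to $-Z_1$ and $-\psi$, leaving $Z$ unchanged, and use the evenness of $W$. $\square$

For the Brewster–Zidek type estimator, Garg and Misra (2023b) require the ratio
$$\frac{\int_{-\infty}^{t-\Delta}f(s,s+y)\,dy}{\int_{-\infty}^{t}f(s,s+y)\,dy}\tag{2.5}$$
to be monotone in $s$, for all $t$ and all $\Delta\ge0$. This condition can be omitted. We adapt a sign argument known for a single lower bounded location parameter; see Jafari Jozani et al. (2012, Lemmas 4 and 5), and also Marchand and Strawderman (2005).

**Corollary 2.2.1.** *Assume D1 and D2, and suppose that $k(c\mid t)=0$ has a unique solution $c=\psi_0(t)$ for each $t\in\Re$. Then $R(\boldsymbol\theta,\boldsymbol\delta_\psi)\le R(\boldsymbol\theta,\boldsymbol\delta_0)$ on $\Theta_0$ in each of the following cases:*

*(i) $\psi=\psi_0$;*

*(ii) $\psi$ is decreasing (increasing), $\lim_{t\to\infty}\psi(t)=0$, and $\psi\le(\ge)\ \psi_0$.*

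*Proof.* Part (ii) follows from Theorem 2.2.1, since $k$ is decreasing in $c$. For (i), it suffices to show that $\psi_0$ is decreasing and non-negative. We claim that
$$s<t\le\infty\ \text{ and }\ k(c\mid t)\ge0\quad\Longrightarrow\quad c\le\psi_0(s).\tag{2.6}$$
By (2.3), for every interval $B\subset(-\infty,t]$,
$$E[W'(Z_1-c)I(Z\in B)]=\tfrac12E\big[\{W'(Z_1-c)-W'(Z_2+c)\}I(Z\in B)\big].$$
The expression in braces is non-negative when $Z\le-2c$ and non-positive when $Z\ge-2c$. If $s\le-2c$, the choice $B=(-\infty,s]$ gives $k(c\mid s)\ge0$. If $s>-2c$, the choice $B=(s,t]$ gives $k(c\mid s)\ge k(c\mid t)\ge0$. Since $k(\cdot\mid s)$ is decreasing and vanishes only at $\psi_0(s)$, (2.6) follows.

Taking $c=\psi_0(t)$ in (2.6) shows that $\psi_0$ is decreasing. For every $c<0$, the symmetry $Z_1\overset d=-Z_1$ gives
$$k(c\mid\infty)=\tfrac12E[W'(Z_1-c)-W'(Z_1+c)]\ge0 .$$
So (2.6) with $t=\infty$ shows that $\psi_0\ge0$. $\square$

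## 3. An Application: Normal and Student Errors

For any error density and any convex $W$, Theorem 2.1.1 shows that
$$\Big(\min\Big\{X_1,\frac{X_1+X_2}2\Big\},\ \max\Big\{X_2,\frac{X_1+X_2}2\Big\}\Big)$$
has risk no larger than that of the BLEE.

Now let $f$ be positive, satisfy D1 and have finite second moments. Under absolute error, $\psi_0(t)$ is the unique median of $Z_1$ given $Z\le t$. Under squared error, (2.3) gives $k(c\mid t)=-E[(Z+2c)I(Z\le t)]$, so that
$$\psi_0(t)=-\tfrac12E[Z\mid Z\le t].$$
For bivariate normal errors with $\operatorname{Var}(Z)=\tau^2$, this equals $\frac\tau2\,\phi(t/\tau)/\Phi(t/\tau)$, where $\Phi$ is the standard normal distribution function. This recovers the estimator (3.3) of Garg and Misra (2023b).

For independent Student errors with $\nu>2$ degrees of freedom and distribution function $F$, the ratio (2.5) is $F(s+t-\Delta)/F(s+t)$. When $\Delta>0$, it is less than $1$ and tends to $1$ as $s\to\pm\infty$, so it is not monotone. The earlier corollary therefore does not cover this model, whereas Corollary 2.2.1 above applies under both losses.

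## 4. Conclusions

The estimators (2.2) all have the same coordinate sum. Under a convex loss of the form (2.1), they are therefore ranked at each sample point by how accurately they estimate $\theta_2-\theta_1$. The Stein type theorem then says only that a negative estimate of a non-negative number is improved by replacing it with zero. Symmetry of the model enters only in the Kubokawa and Brewster–Zidek type results, where it makes the monotone ratio condition unnecessary.
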